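# Pure Differentially Private Convex Optimization in Every Norm: Instance Optimality up to a Subpolynomial Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differential privacy (DP) costs much more accuracy on some datasets than on others, and worst-case bounds do not say which. We study this cost one dataset at a time, for empirical risk minimization over a bounded convex domain in $\mathbb R^p$, with convex losses that are Lipschitz in an arbitrary norm.**

**We make two contributions. First, we give Locally Normalized Sampling, a pure DP algorithm whose only tuning input is a precision $J$. Suppose that some pure DP algorithm with budget at most $1/2$, even one designed for the dataset $D$, attains excess loss $\alpha$ in a neighborhood of $D$. Then ours does too, with a budget larger by a factor $J^2\,2^{O(\sqrt{\log p})}$, unless $\alpha$ is exponentially small in $J$. We do not give a polynomial-time implementation. Second, for $(\epsilon,\delta)$-DP with $\delta\le\epsilon$ and $\epsilon$ below a constant, we determine up to logarithmic factors the budget needed around every dataset in every norm. This gives the minimax rate for every norm and domain when there are at least $p/\epsilon$ records. It also shows that when gradients lie in a symmetric polytope with $N$ vertices, our pure DP algorithm competes with all such $(\epsilon,\delta)$-DP algorithms, at a further cost of $\sqrt{\log N}\,\mathrm{polylog}(p)$.**

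## I. Introduction

Anyone who trains a model with differential privacy [2] wants to know how much accuracy it will cost on their data, and whether another algorithm would have cost less. Iyengar et al. [1] studied these questions experimentally. They compared private convex optimizers on thirteen datasets, bounded the records in two different norms, and searched for the best hyperparameters on each dataset. The cost of privacy ranged from negligible to severe, and the best algorithm was not always the same. They also looked for an algorithm that stays close to the best one without any tuning.

Worst-case theory cannot settle these questions. It gives the optimal error over all datasets [3], or over classes defined by a growth condition [12]. In this work we determine the cost of privacy around each individual dataset, in any norm. We also give one algorithm that nearly attains the pure DP cost on all datasets at once.

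### A. The Geometry of a Dataset is Private

Let $K_\alpha(D)$ be the set of models whose total loss on $D$ is within $\alpha$ of the minimum. If this set contains many well-separated models, a few additional records can decide among them, and accuracy $\alpha$ is incompatible with privacy. It is natural to hope that this is the only obstacle.

If $K_\alpha(D)$ were public, one could cover it by nets of decreasing scale and select from them with the exponential mechanism [4]. But its position, orientation and shape all depend on the data. Sampling with respect to volume avoids the need for a net, at a different price. Two regions of almost equal loss can differ in volume by a factor exponential in $p$, and the usual analysis pays a factor $p$ to overcome this imbalance. It pays this factor even when $K_\alpha(D)$ is nearly a line segment.

### B. Our Approach: Locally Normalized Sampling

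We build a substitute for the net that is never released. We start from a Gibbs density and divide its value at each point by the mass of a small ball around that point. This operation has two effects.

First, a record's loss is nearly constant on a small ball, so its influence nearly cancels. The new density is therefore stable, even at a temperature far too low for the exponential mechanism.

Second, every set of small diameter now has mass at most one. The mass of any set is thus bounded by its covering number, whatever its volume.

We repeat the operation at about $\sqrt{\log p}$ increasing scales. At the last scale the ball contains the whole domain, and the result is a probability density.

### C. Main Contributions

We call $D'$ a dataset *around* $D$ if its excess loss is everywhere at least that of $D$, minus $\alpha$. An algorithm must be accurate on such datasets to count as a competitor, which prevents it from simply memorizing a minimizer for $D$. Our lower bounds use only those that append $O(p/\epsilon)$ records to $D$. All the results below concern convex Lipschitz losses. The optimality statements assume that the competing budget is below a constant and that $\alpha$ is not exponentially small in the precision $J$.

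- **Instance optimality in every norm.** Under pure DP, the budget needed for accuracy $\alpha$ around $D$ is $H(K_\alpha(D))/\alpha$, up to a factor $J^2 2^{O(\sqrt{\log p})}$. Here $H$ measures metric entropy. One algorithm attains the upper bound for all $D$ and $\alpha$ (Theorems 1–3).
- **The cost of approximate DP in every norm.** For $\delta\le\epsilon$, the budget needed is $\Gamma(K_\alpha(D))/\alpha$ up to logarithmic factors, where $\Gamma$ is the Gaussian width under the best admissible noise covariance (Theorems 4 and 5). This upper bound uses a covariance tailored to $D$. It yields the minimax rate for every norm and domain when there are at least $p/\epsilon$ records (Corollary 3).
- **Competing with approximate DP.** If the set of allowed gradients is a symmetric polytope with $N$ vertices, the same pure DP algorithm matches every $(\epsilon,\delta)$-DP competitor with $\delta\le\epsilon$, up to a further factor $\sqrt{\log N}\,\mathrm{polylog}(p)$ (Corollary 2).

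The guarantees for our main algorithm are information-theoretic, and we do not know how to run it in polynomial time.

## II. Related Work

Private convex optimization was initiated with output and objective perturbation [5], and Bassily et al. [3] determined the worst-case rates on the Euclidean ball. Talwar et al. [6] gave upper bounds in terms of the Gaussian width of the public constraint set; see also [7]. Rates for $\ell_q$ and Schatten geometries appear in [8], [9], [10]. The algorithm of [10] applies to general norms, with a bound that depends on a chosen regularizer. We are not aware of matching bounds for arbitrary pairs of a norm and a domain.

The closest work on adaptation is by Asi, Levy and Duchi [12], whose algorithms adapt to an unknown isotropic growth exponent in the Euclidean norm. The inverse sensitivity mechanism [11] is nearly instance-optimal in one dimension, but its general guarantee loses a factor of the dimension. Nikolov and Tang [13] prove per-dataset optimality of correlated Gaussian noise among *unbiased* mean estimators. Our $\Gamma$ is analogous to their optimized error. The large margin mechanism [14] pays for the number of near-optimal candidates in a finite set, under approximate DP. For linear queries, where the geometry is public, optimality results based on volume and packing appear in [15], [16], [17].

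Several ingredients come from earlier work. Shrinking the domain around private iterates is the localization technique of [3], [18], [12], and the Gaussian algorithm in Theorem 4 is a preconditioned form of the one in [18]. Weighting a point by the reciprocal mass of its neighborhood is familiar from the Caro–Wei bound and from random metric partitions [19]. Our contribution is to iterate it to obtain a private density. Lemma 3 follows the strategy of Dadush et al. [20], who compare a factorization constant with a volume bound using $K$-convexity. Lemma A.1 is a variant of results of Rudelson and Vershynin [21].

## III. Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^p$, with closed balls $B(\theta,r)$ and dual unit ball $X$. Thus $X$ is the set of allowed gradients. The public domain $\Theta$ is a convex body (compact, convex, with nonempty interior) of diameter $R$.

A record $d$ specifies a convex, 1-Lipschitz loss $\ell(\cdot;d)$ on $\Theta$, and every such loss is allowed. We work with total losses:
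$$\mathcal L_D(\theta)=\sum_{d\in D}\ell(\theta;d),\qquad \mathcal E_D=\mathcal L_D-\min_\Theta\mathcal L_D,\qquad K_\alpha(D)=\{\theta\in\Theta:\mathcal E_D(\theta)\le\alpha\}.$$
Dividing by $n=|D|$ gives the usual excess empirical risk. Throughout, $\alpha>0$, $g$ is a standard Gaussian vector, and $c,C$ are positive universal constants that may change between occurrences.

**Definition 1** (Differential privacy [2])**.** Two datasets of equal size are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in U]\le e^\epsilon\Pr[\mathcal A(D')\in U]+\delta$ for all neighbors $D,D'$ and all events $U$. It is $\epsilon$-DP, or pure DP, if $\delta=0$.

**Definition 2** (Accuracy around a dataset)**.** An algorithm is *$\alpha$-accurate on $D$* if its output lies in $K_\alpha(D)$ with probability at least $2/3$. For a given $\alpha$, a dataset $D'$ is *around $D$* if $\mathcal E_{D'}\ge\mathcal E_D-\alpha$ on $\Theta$.

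**Definition 3** (Entropy and width)**.** For a convex body $K$, let $M(K,r)$ be the largest number of points of $K$ at pairwise distances greater than $r$. Let $\mathcal P=\{P\succeq0: x^TPx\le1\text{ for all }x\in X\}$. Define
$$H(K)=\sup_{r>0}\ r\ln M(K,r),\qquad \Gamma(K)=\inf_{P\in\mathcal P,\ P\succ0}\ \mathbb E\max_{\theta\in K}\langle P^{-1/2}g,\theta\rangle .$$

Both quantities are finite, positive, monotone in $K$, invariant under translation, and linear under dilation. By *whitening* with respect to $P$ we mean the change of variables $\theta\mapsto P^{-1/2}\theta$, $x\mapsto P^{1/2}x$. After whitening, $X$ lies in the Euclidean unit ball $B_2$, and the expectation above is the ordinary Gaussian width $w(K)=\mathbb E\max_{\theta\in K}\langle g,\theta\rangle$.

**Lemma 1.** *Let $\theta^\ast$ minimize $\mathcal L_D$, write $K_\beta=K_\beta(D)$, and let $S=\alpha/H(K_\alpha)$.*

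1. *For $\beta\ge\alpha$, we have $K_\beta-\theta^\ast\subseteq\frac\beta\alpha(K_\alpha-\theta^\ast)$. Hence $\ln M(K_\beta,r)\le\frac{\beta}{Sr}$ for all $r>0$, and $\operatorname{diam}K_\beta\le\frac{\beta}{S\ln2}$.*
2. *If $D'$ is around $D$, then $K_\alpha(D')\subseteq K_{2\alpha}(D)$.*
3. *Suppose $D'$ appends to $D$ records whose total loss $\varphi$ is nonnegative and vanishes at a point of $K_\alpha$. Then $\mathcal E_{D'}\ge\mathcal E_D+\varphi-\alpha$. In particular, $D'$ is around $D$, and $\varphi\le2\alpha$ on $K_\alpha(D')$.*

*Proof.* The inclusion in part 1 follows from convexity of $\mathcal E_D$, and it gives $H(K_\beta)\le\beta/S$. The diameter bound holds because $M(K,r)\ge2$ for $r<\operatorname{diam}K$. Part 2 is immediate. For part 3, evaluating at the zero of $\varphi$ gives $\min\mathcal L_{D'}\le\min\mathcal L_D+\alpha$. □

We use the following published results.

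- **(F1) John's theorem** [22]. There is $P_0\succ0$ with $\|\theta\|\le\|P_0^{-1/2}\theta\|_2\le\sqrt p\,\|\theta\|$ for all $\theta$. The first inequality says that $P_0\in\mathcal P$.
- **(F2) Pisier's $K$-convexity inequality** [22, Ch. 2]. Let $\Delta\subset\mathbb R^p$ be a symmetric convex body with gauge $\|\cdot\|_\Delta$. If $\phi:\mathbb R^p\to\Delta$ is measurable and $A=\mathbb E[\phi(g)g^T]$, then $(\mathbb E\|Ag\|_\Delta^2)^{1/2}\le C\ln(2p)$.
- **(F3) Rogers–Shephard inequality** [23]. A convex body $Q\subset\mathbb R^m$ satisfies $\operatorname{vol}(Q-Q)\le4^m\operatorname{vol}(Q)$.
- **(F4) Sudakov's inequality and its dual** [24, Ch. 3]. A convex body $K$ can be covered by $\exp(Cw(K)^2/t^2)$ translates of $tB_2$. The ball $tB_2$ can be covered by $\exp(Ct^2(\mathbb E\|g\|)^2/r^2)$ translates of $B(0,r)$.
- **(F5) Gaussian composition** [25]. Suppose $k$ adaptively chosen vectors are released, each with Gaussian noise whose standard deviation is $z$ times its $\ell_2$-sensitivity. With $\varrho=k/(2z^2)$, the result is $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP.

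## IV. Locally Normalized Sampling

Algorithm 1 runs $J$ rounds on domains whose diameters halve. Each round normalizes locally at $L+1$ scales, from fine to coarse, and releases one sample.

---
**Algorithm 1:** Locally Normalized Sampling

**Input:** Dataset $D$, norm $\|\cdot\|$, domain $\Theta$, privacy parameter $\epsilon$, integer precision $J\ge2$.

1. Set $L=\lceil\sqrt{\log_2(2p)}\,\rceil$, $\ \Lambda=2^L$, $\ s=4\Lambda J/\epsilon$, and $\Omega_1=\Theta$.
2. **for** $t=1$ to $J$ **do**
3. &emsp; Set $R_t=2^{1-t}R$, and let $f_{-1}\equiv1$ on $\Omega_t$.
4. &emsp; **for** $i=0$ to $L$ **do**
5. &emsp;&emsp; Set $r_i=\Lambda^{i-L}R_t$ and $T_i=sr_i$. For $\theta\in\Omega_t$, define
$$h_i(\theta)=f_{i-1}(\theta)\,e^{-\mathcal L_D(\theta)/T_i},\qquad f_i(\theta)=\frac{h_i(\theta)}{\int_{\Omega_t\cap B(\theta,r_i)}h_i(u)\,du}.$$
6. &emsp; Sample $\theta_t$ from the density $f_L$, and set $\Omega_{t+1}=\Theta\cap B(\theta_t,R_t/4)$.
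7. **Output** $\theta_J$.

---

Each $\Omega_t$ is a convex body of diameter at most $R_t$. By convexity, $\operatorname{vol}(\Omega_t\cap B(\theta,r_i))\ge(r_i/R_t)^p\operatorname{vol}(\Omega_t)$, so every $f_i$ is bounded above and away from zero. Since $r_L=R_t$, the function $f_L$ is a probability density on $\Omega_t$.

**Theorem 1** (Privacy guarantee)**.** *Algorithm 1 is $\epsilon$-DP.*

*Proof.* Fix neighbors $D,D'$, a round $t$, and the earlier outputs, which determine $\Omega_t$. Let $f_i'$ be the functions computed from $D'$, and let $a_i=\sup_\theta|\ln(f_i(\theta)/f_i'(\theta))|$. Then $a_{-1}=0$. We have
$$\frac1{f_i(\theta)}=\int_{\Omega_t\cap B(\theta,r_i)}\frac{f_{i-1}(u)}{f_{i-1}(\theta)}\,\exp\Big(-\frac{\mathcal L_D(u)-\mathcal L_D(\theta)}{T_i}\Big)\,du. \tag{1}$$
Replacing $D$ by $D'$ changes the first factor of the integrand by a factor of at most $e^{2a_{i-1}}$. Since $\mathcal L_D-\mathcal L_{D'}$ is 2-Lipschitz, it changes the second by a factor of at most $e^{2r_i/T_i}=e^{2/s}$.

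Hence $a_i\le2a_{i-1}+2/s$, which gives $a_L\le2^{L+2}/s=\epsilon/J$. The theorem follows by composition over the $J$ rounds. □

To state the utility guarantee, define
$$\Phi=2304\,L\,4^L J^2=J^2\,2^{O(\sqrt{\log (2p)})}.$$

**Theorem 2** (Utility guarantee)**.** *For every dataset $D$ of convex 1-Lipschitz losses, and every $\alpha$ such that*
$$\epsilon\alpha\ \ge\ \Phi\cdot\big(H(K_\alpha(D))+2^{-J}R\big), \tag{2}$$
*the output of Algorithm 1 has excess loss at most $\alpha$ with probability at least $1-2^{-J}$.*

The algorithm is given neither $\alpha$ nor any description of $K_\alpha(D)$. We first analyze a single round. In the rest of this section we drop $D$ from the notation.

**Lemma 2** (One round)**.** *Let $a>0$, $S=a/H(K_a)$ and $\eta=2s\Lambda/S$. Suppose $\eta\le1/2$, and let $0<\gamma\le1/2$. Conditioned on $\Omega_t$, with probability at least $1-\gamma$,*
$$\mathcal E(\theta_t)\le(1-\eta)^{-L}\Big(\max\big\{a,\min_{\Omega_t}\mathcal E\big\}+\big(3+2\ln\tfrac4\gamma\big)sR_t\Big).$$

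*Proof.* Write $\Omega=\Omega_t$ and $e_\Omega=\min_\Omega\mathcal E$. Subtracting a constant from $\mathcal L$ does not change any $f_i$, so we may use $\mathcal E$ in place of $\mathcal L$. For a set $U$, write $f_i(U)$ and $h_i(U)$ for the integrals over $U\cap\Omega$. Local normalization has two properties:
$$f_i(U)\ge\frac{h_i(U)}{h_i(\Omega)}\ \text{ for every }U,\qquad f_i(U)\le1\ \text{ if }\operatorname{diam}U\le r_i. \tag{3}$$
The first holds because the denominator in Step 5 is at most $h_i(\Omega)$. The second holds because $U\subseteq B(\theta,r_i)$ for each $\theta\in U$, so the denominator is at least $h_i(U)$ there.

A maximal $(r_i/2)$-separated subset of $K_\beta$ gives a cover by balls of diameter $r_i$. By (3) and Lemma 1, for $0\le i<L$ and $\beta\ge a$,
$$f_i(K_\beta)\le M(K_\beta,r_i/2)\le\exp\Big(\frac{2\beta}{Sr_i}\Big)=\exp\Big(\frac{\eta\beta}{T_{i+1}}\Big). \tag{4}$$

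Define
$$\beta_0=\max\{a,e_\Omega\}+3sR_t,\qquad \beta_{i+1}=\frac{\beta_i+T_{i+1}\ln(4/\gamma)}{1-\eta}.$$
We show that $f_0(K_{\beta_0})\ge1/2$, and that $f_i(K_{\beta_i})\ge1-\gamma$ for $i\ge1$.

*The finest scale.* Let $Z(T)=\int_\Omega e^{-(\mathcal E-e_\Omega)/T}$. Contracting $\Omega$ by a factor 2 towards a minimizer of $\mathcal E$ on $\Omega$, and using convexity, gives $Z(T)\ge2^{-p}Z(2T)$. So under the normalized density $h_0$, the variable $e^{(\mathcal E-e_\Omega)/(2T_0)}$ has mean at most $2^p$. By Markov's inequality, $\mathcal E-e_\Omega>3pT_0$ has probability at most $2^pe^{-3p/2}\le1/2$. Since $\Lambda^L\ge p$, we have $pT_0\le sR_t$. Now (3) gives $f_0(K_{\beta_0})\ge1/2$.

*From scale $i$ to scale $i+1$.* Write $T=T_{i+1}$. Since $f_i(K_{\beta_i})\ge1/2$,
$$h_{i+1}(\Omega)\ge\tfrac12e^{-\beta_i/T}. \tag{5}$$
For $\beta\ge a$, Fubini's theorem and (4) give
$$h_{i+1}(\Omega\setminus K_\beta)\le\int_\beta^\infty\frac{e^{-v/T}}{T}\,f_i(K_v)\,dv\le\frac{e^{-(1-\eta)\beta/T}}{1-\eta}\le2e^{-(1-\eta)\beta/T}. \tag{6}$$
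At $\beta=\beta_{i+1}$, inequalities (5) and (6) give $h_{i+1}(\Omega\setminus K_\beta)\le\gamma\, h_{i+1}(\Omega)$. By (3), $f_{i+1}(K_{\beta_{i+1}})\ge1-\gamma\ge 1/2$.

Finally, $f_L$ is the density of $\theta_t$, and $\sum_{i=1}^LT_i\le2sR_t$. Unrolling the recursion for $\beta_L$ proves the lemma. □

We can now prove Theorem 2.

*Proof of Theorem 2.* Let $a=\alpha/6$ and $S=a/H(K_a)$. Since $H(K_a)\le H(K_\alpha)$, condition (2) implies
$$S\ge96\,\Lambda LJs\ge192\,Js,\qquad 8JsR_J<a. \tag{7}$$
Thus $\eta\le1/(48LJ)$, and $q=(1-\eta)^{-L}$ satisfies $q^J\le2$.

Apply Lemma 2 with $\gamma=2^{-J}/J$, for which $3+2\ln(4/\gamma)\le8J$. Put $b_t=8JsR_t$. With probability at least $1-2^{-J}$, every round satisfies
$$\mathcal E(\theta_t)\le q\Big(\max\big\{a,\min_{\Omega_t}\mathcal E\big\}+b_t\Big). \tag{8}$$
Assume this event. Let $t_0$ be the first round with $b_t<a$, which exists by (7).

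We claim that a fixed global minimizer $\theta^\ast$ lies in $\Omega_t$ for all $t\le t_0$. This is clear for $t=1$. If it holds for some $t<t_0$, then (8) gives $\mathcal E(\theta_t)\le4b_t$. Lemma 1 and (7) then give
$$\|\theta_t-\theta^\ast\|\le\frac{4b_t}{S\ln2}\le\frac{32\,R_t}{192\ln2}\le\frac{R_t}4,$$
so $\theta^\ast\in\Omega_{t+1}$.

Hence $\min_{\Omega_{t_0}}\mathcal E=0$. In later rounds, $\min_{\Omega_{t+1}}\mathcal E\le\mathcal E(\theta_t)$ because $\theta_t\in\Omega_{t+1}$. Iterating (8) from round $t_0$ gives
$$\mathcal E(\theta_J)\le q^J\Big(a+\sum_{t\ge t_0}b_t\Big)\le2(a+2a)=\alpha.\qquad\square$$

The gain over known bounds can be polynomial even for Euclidean problems with quadratic growth.

**Corollary 1** (Unknown curvature)**.** *Let the norm be Euclidean. Suppose $\mathcal E_D(\theta)\ge\frac12(\theta-\theta^\ast)^TQ(\theta-\theta^\ast)$ on $\Theta$, where $Q$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_p$. With probability at least $1-2^{-J}$, Algorithm 1 has excess loss at most*
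$$\frac{512\,\Phi^2}{\epsilon^2}\,\max_j\frac{j^2}{\lambda_j}+\frac{2\Phi R\,2^{-J}}{\epsilon}.$$

The proof is in Appendix A. The pure DP bound from isotropic growth [12] is $\tilde O(p^2/(\lambda_1\epsilon^2))$. When $\lambda_j=j^2\lambda_1$, Corollary 1 replaces the factor $p^2$ by $J^4p^{o(1)}$, without knowledge of the eigenvalues or eigenvectors.

## V. The Cost of Privacy Around a Dataset

### A. Pure Differential Privacy

A packing argument in the style of [15] shows that the entropy term in (2) is necessary.

**Theorem 3** (Lower bound for pure DP)**.** *Let $0<\epsilon<\min\{\ln2,\ H(K_\alpha(D))/(11\alpha)\}$. Every $\epsilon$-DP algorithm fails to be $\alpha$-accurate on some dataset around $D$ that appends at most $1+3p/\epsilon$ records to $D$.*

*Proof.* Write $K=K_\alpha(D)$ and $H=H(K)$. Choose $r$ such that $M=M(K,r)$ satisfies $r\ln M\ge\frac34H$. In particular $M\ge2$. Let $k=\lceil4\alpha/r\rceil$. For each point $z$ of a largest $r$-separated subset of $K$, let $D_z$ append $k$ copies of the loss $\|\theta-z\|$ to $D$.

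By Lemma 1, $D_z$ is around $D$ and $K_\alpha(D_z)\subseteq B(z,r/2)$. These $M$ balls are disjoint. If an $\epsilon$-DP algorithm is $\alpha$-accurate on every $D_z$, group privacy gives
$$1\ge\tfrac23+\tfrac23(M-1)e^{-k\epsilon},$$
so $e^{k\epsilon}\ge2(M-1)\ge M$. If $k=1$, then $\epsilon\ge\ln2$. Otherwise $k\le8\alpha/r$, and $\epsilon\ge3H/(32\alpha)$. Both cases contradict the hypothesis.

It remains to bound $k$. Comparing volumes gives $M\le5^pM(K,2r)$. Also $\ln M(K,2r)\le H/(2r)\le\frac23\ln M$. Hence $\ln M\le3p\ln5\le5p$, and $k\le1+27p\alpha/H\le1+3p/\epsilon$. □

### B. Approximate Differential Privacy

For approximate DP, the width $\Gamma$ takes the place of $H$.

**Theorem 4** (Upper bound with a tailored covariance)**.** *Let $\epsilon\le1$, $0<\delta\le1/2$, and let $J\ge1$ be an integer. For every $D$ and $\alpha$ there is an $(\epsilon,\delta)$-DP algorithm that is $\alpha$-accurate on every dataset around $D$ whose size $n$ satisfies*
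$$\epsilon\alpha\ge CJ^{3/2}\sqrt{\ln(1/\delta)}\,\big(\Gamma(K_\alpha(D))+(n+1)pR\,2^{-J}\big).$$

The proof is in Appendix A. The algorithm has one matrix $P$ built in, chosen for $D$ and $\alpha$, and it is private on all inputs for that fixed $P$. The theorem shows what is achievable around $D$. It does not say how to find $P$ privately.

The matching lower bound rests on the following geometric statement, also proved in Appendix A. It says that if a body is wide under every admissible covariance, then it shatters many gradients at a large margin.

**Lemma 3** (Width implies shattering)**.** *For every convex body $K\subset\mathbb R^p$ there are extreme points $x_1,\dots,x_m$ of $X$ with $1\le m\le p$, a vector $y\in\mathbb R^m$, and $r>0$ such that*
$$y+[-r,r]^m\subseteq\big\{(\langle x_j,\theta\rangle)_{j\le m}:\theta\in K\big\},\qquad mr\ge\frac{c\,\Gamma(K)}{\ln^{5/2}(2p)}.$$

**Theorem 5** (Lower bound for approximate DP)**.** *There is a universal constant $c_0>0$ with the following property. Let $\delta\le\epsilon$ and*
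$$0<\epsilon<c_0\min\Big\{1,\ \frac{\Gamma(K_\alpha(D))}{\alpha\ln^{5/2}(2p)}\Big\}.$$
*Every $(\epsilon,\delta)$-DP algorithm fails to be $\alpha$-accurate on some dataset around $D$ that appends at most $p/\epsilon$ records to $D$. Each appended loss has the form $|\langle x,\theta\rangle-v|$, with $x$ an extreme point of $X$ and $v\in\mathbb R$.*

*Proof.* Apply Lemma 3 to $K_\alpha(D)$, and let $k=\lfloor0.15/\epsilon\rfloor$. If $c_0$ is small enough, then $k\ge0.075/\epsilon$ and $kmr\ge200\alpha$.

For $z\in\{\pm1\}^m$, let $D_z$ append to $D$ exactly $k$ copies of each loss $|\langle x_j,\theta\rangle-y_j-rz_j|$, for $j\le m$. This adds $km\le p/\epsilon$ records. Some point of $K_\alpha(D)$ makes all of these losses vanish, so part 3 of Lemma 1 applies.

Draw $z$ uniformly and run the algorithm on $D_z$. From its output $\theta$, guess $z_j$ to be the sign of $\langle x_j,\theta\rangle-y_j$. Each wrong guess contributes at least $kr$ to the appended loss. So if $\theta\in K_\alpha(D_z)$, at most $2\alpha/(kr)\le m/100$ guesses are wrong. Accuracy on every $D_z$ would therefore make the expected fraction of wrong guesses at most $\frac13+\frac23\cdot\frac1{100}=0.34$.

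On the other hand, the output distributions on neighbors are within total variation distance $1-e^{-\epsilon}+\delta\le2\epsilon$. Flipping $z_j$ changes $k$ records, so it moves the output distribution by at most $2k\epsilon\le0.3$. Each guess is then wrong with probability at least $0.35$, a contradiction. □

### C. Instance Optimality and Minimax Rates

The next lemma bounds how much more pure DP can cost than approximate DP.

**Lemma 4.** *If $X$ is a polytope with $N$ vertices, then $H(K)\le C\sqrt{\ln N}\,\Gamma(K)$ for every convex body $K$.*

*Proof.* Whiten with respect to any positive definite $P\in\mathcal P$. Since $X\subseteq B_2$, we have $\mu:=\mathbb E\|g\|=\mathbb E\max_{x\in X}\langle x,g\rangle\le\sqrt{2\ln N}$. A ball of radius $r/2$ contains at most one point of an $r$-separated set. So (F4) gives, for every $t>0$,
$$\ln M(K,r)\le C\Big(\frac{w(K)^2}{t^2}+\frac{t^2\mu^2}{r^2}\Big).$$
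Choosing $t^2=r\,w(K)/\mu$ gives $r\ln M(K,r)\le C\mu\,w(K)$. Now take the infimum over $P$. □

**Corollary 2** (Instance optimality)**.** *Fix $D$ and $\alpha$, and let $\epsilon_0\alpha\ge2^{-J}R$. Suppose some algorithm $\mathcal A$, possibly designed for $D$, is $\alpha$-accurate on the datasets around $D$ that append at most $1+3p/\epsilon_0$ records to $D$. Then Algorithm 1 is $\alpha$-accurate on every dataset around $D$, including $D$ itself, in each of the following cases.*

1. *The norm is arbitrary, $\mathcal A$ is $\epsilon_0$-DP with $\epsilon_0\le1/2$, and $\epsilon\ge23\,\Phi\,\epsilon_0$.*
2. *The set $X$ is a polytope with $N$ vertices, $\mathcal A$ is $(\epsilon_0,\delta)$-DP with $\delta\le\epsilon_0<c_0$, and $\epsilon\ge C\,\Phi\sqrt{\ln N}\,\ln^{5/2}(2p)\,\epsilon_0$.*

*Proof.* In case 1, Theorem 3 gives $H(K_\alpha(D))\le11\epsilon_0\alpha$. In case 2, Theorem 5 and Lemma 4 give $H(K_\alpha(D))\le C\sqrt{\ln N}\ln^{5/2}(2p)\,\epsilon_0\alpha$. For $D'$ around $D$, Lemma 1 gives $H(K_\alpha(D'))\le2H(K_\alpha(D))$. So condition (2) holds for $D'$ in both cases. □

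**Corollary 3** (Minimax rate in every geometry)**.** *Let $0<\delta\le\epsilon<c_0$ and $n\ge p/\epsilon$. Let $\alpha^\ast$ be the infimum of all $\alpha$ such that some $(\epsilon,\delta)$-DP algorithm is $\alpha$-accurate on every dataset of $n$ convex 1-Lipschitz losses. For every norm and every convex body $\Theta$,*
$$\frac{c}{\ln^{5/2}(2p)}\cdot\frac{\Gamma(\Theta)}{\epsilon}\ \le\ \alpha^\ast\ \le\ C\ln^{3/2}(2np)\sqrt{\ln(1/\delta)}\cdot\frac{\Gamma(\Theta)}{\epsilon}.$$

*Proof.* Take $D$ to be empty. Then $K_\alpha(D)=\Theta$, and every dataset is around $D$. The lower bound is Theorem 5, with the hard datasets padded to size $n$ by zero losses.

For the upper bound, note that after any whitening $\Theta$ contains a segment of Euclidean length at least $R$. Hence $\Gamma(\Theta)\ge R/\sqrt{2\pi}$. Apply Theorem 4 with $J=\lceil\log_2((n+1)p)\rceil$. Here the matrix $P$ depends only on public information. □

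### D. Discussion

**Under pure DP, tuning for a dataset can save only a factor $J^2p^{o(1)}$ in budget.** The competitor in Corollary 2 may have any algorithm, regularizer, preconditioner and starting point built in, all chosen with full knowledge of $D$. The comparison is between privacy budgets at a fixed accuracy. It need not give the same factor between errors at a fixed budget.

**Linear models over a finite feature set are covered against approximate DP.** Suppose the feature vectors come from a public finite set that spans $\mathbb R^p$, and let $X$ be its symmetric convex hull. The hard records in Theorem 5 are then least-absolute-deviation examples with features from this set. So case 2 of Corollary 2 holds even if the competitor only has to handle convex Lipschitz losses of a linear prediction.

**The lower bounds use nonsmooth losses.** They do not rule out better algorithms that are only required to handle one smooth family, such as the logistic loss. In particular, they are consistent with the guarantees of private Frank-Wolfe [6].

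## VI. Conclusion

For convex Lipschitz losses in any norm, the cost of privacy around a dataset is governed by its set of near-optimal models. The relevant quantity is the metric entropy of this set under pure DP, and its optimized Gaussian width under approximate DP. Locally Normalized Sampling attains the pure DP cost on all datasets at once, up to a factor $J^22^{O(\sqrt{\log p})}$ in budget and an additive error exponentially small in $J$.

Three questions remain open. We do not know whether this overhead can be made polylogarithmic in $p$, or whether the guarantee can be achieved in polynomial time. We also do not know whether a single algorithm attains the approximate DP cost on all datasets in an arbitrary norm. Our bound for that problem is useful only when $\log N$ is small compared with $p$.

## Appendix

### A. Omitted Proofs

We begin with Lemma 3. Its proof first finds a linear image of $K$ with large volume, and then extracts a cube using the next lemma. Write $\pi_I$ for the projection onto the coordinates in $I$.

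**Lemma A.1** (From volume to a cube)**.** *Let $Q\subset\mathbb R^{m_0}$ be a convex body. There are a nonempty set $I$ of coordinates and $t>0$ such that $\pi_IQ$ contains a translate of $[0,t]^I$, and $|I|\,t\ge m_0\operatorname{vol}(Q)^{1/m_0}/18$.*

*Proof.* Let $v$ be the maximum of $|I|\operatorname{vol}(\pi_IQ)^{1/|I|}$ over nonempty $I$. Then $v\ge m_0\operatorname{vol}(Q)^{1/m_0}$. Replace $Q$ by a projection attaining the maximum, let $k$ be its dimension, and set $t=v/(9k)$.

Consider a compact convex set $U$ and a coordinate $i$. The erosion $U\cap(U-te_i)$ shortens each chord of $U$ in direction $e_i$ by at most $t$. Hence
$$\operatorname{vol}(U)\le\operatorname{vol}\big(U\cap(U-te_i)\big)+t\operatorname{vol}(U'),$$
where $U'$ is the projection of $U$ that deletes coordinate $i$. Each volume is taken in its own dimension, and a nonempty set in dimension zero has volume one.

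Apply this inequality to the $k$ coordinates in turn. We obtain
$$\operatorname{vol}(Q)\le\sum_{I\subseteq[k]}t^{k-|I|}\operatorname{vol}(Q_I), \tag{9}$$
where $Q_I$ results from eroding the coordinates in $I$ and deleting the others. By convexity, an eroded set plus $[0,t]e_i$ lies in the original set. Therefore $Q_I+[0,t]^I\subseteq\pi_IQ$.

Suppose that $Q_I$ is empty whenever $|I|>k/2$. For the remaining sets, $\operatorname{vol}(Q_I)\le(v/|I|)^{|I|}$, read as 1 when $I$ is empty. Dividing (9) by $\operatorname{vol}(Q)=(v/k)^k$ gives
$$1\le\sum_{j\le k/2}\binom kj\,9^{-(k-j)}\Big(\frac kj\Big)^j\le\Big(\frac{2e^{1/e}}3\Big)^k<1,$$
where we used $(k/j)^j\le e^{k/e}$. This is a contradiction. So some $Q_I$ with $|I|>k/2$ is nonempty, and $|I|t>v/18$. □

*Proof of Lemma 3.*

*Step 1: Optimality of the covariance.* The set $\mathcal P$ is compact. Since $K$ has nonempty interior, the expectation defining $\Gamma=\Gamma(K)$ tends to infinity as $P$ approaches a singular matrix. So the infimum is attained. Whiten so that it is attained at the identity matrix $I_p$.

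Let $\theta(g)$ be the maximizer of $\langle g,\theta\rangle$ over $K$, which is almost surely unique, and let $A=\mathbb E[\theta(g)g^T]$. Then $\operatorname{tr}A=\Gamma$. Differentiating the Gaussian density shows that $A$ is the Hessian at zero of the smooth convex function $u\mapsto\mathbb E\max_{\theta\in K}\langle u+g,\theta\rangle$. Hence $A$ is symmetric and positive semidefinite.

For $P\in\mathcal P$, the derivative of the width along $I_p+t(P-I_p)$ at $t=0$ equals $-\frac12\operatorname{tr}(A(P-I_p))$, by dominated convergence. It is nonnegative by optimality, so $\operatorname{tr}(AP)\le\Gamma$. Rescaling gives
$$\max_{x\in X}x^TPx\ge\frac{\operatorname{tr}(AP)}{\Gamma}\qquad\text{for every }P\succeq0. \tag{10}$$

*Step 2: Choosing the gradients.* Let $a_1\ge\dots\ge a_p$ be the eigenvalues of $A$. They sum to $\Gamma$, so some index $k$ satisfies $ka_k\ge\Gamma/(1+\ln p)$. Let $m_0=\lceil k/2\rceil$.

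For $j=1,\dots,m_0$, let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of $Ax_1,\dots,Ax_{j-1}$. Let $x_j$ be an extreme point of $X$ that maximizes the convex function $\|\Pi_jAx\|_2^2$. Applying (10) with $P=A\Pi_jA$ gives
$$\|\Pi_jAx_j\|_2^2\ge\frac{\operatorname{tr}(\Pi_jA^3)}\Gamma\ge\frac1\Gamma\sum_{i\ge j}a_i^3\ge\frac{ka_k^3}{2\Gamma}=:\tau^2 .$$
The second inequality holds because $\Pi_j$ has rank at least $p-j+1$. By the choice of $k$,
$$m_0\tau\ge\frac{\Gamma}{\sqrt8\,(1+\ln p)^{3/2}}. \tag{11}$$

*Step 3: A volume bound.* Define $V\theta=(\langle x_j,\theta\rangle)_{j\le m_0}$. The covariance of the Gaussian vector $VAg$ is the Gram matrix of the vectors $Ax_j$. Its determinant is $\prod_j\|\Pi_jAx_j\|_2^2\ge\tau^{2m_0}$. So the density of $VAg$ is at most $(\sqrt{2\pi}\,\tau)^{-m_0}$.

Let $\Delta=K-K$ and fix $\theta_0\in K$. Apply (F2) to $\phi(g)=\theta(g)-\theta_0$, followed by Markov's inequality. For some $\kappa\le C\ln(2p)$, we get $Ag\in\kappa\Delta$ with probability at least $3/4$. Therefore
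$$\operatorname{vol}(\kappa V\Delta)\ge\tfrac34(\sqrt{2\pi}\,\tau)^{m_0}\ge\tau^{m_0}.$$
By (F3), $\operatorname{vol}(VK)^{1/m_0}\ge\tau/(4\kappa)$.

Apply Lemma A.1 to $VK$. Keep the $m=|I|$ vectors $x_j$ with $j\in I$, and set $r=t/2$. Then $mr\ge m_0\tau/(144\kappa)$, and the lemma follows from (11). □

*Proof of Theorem 4.* Let $P^\ast$ attain $\Gamma=\Gamma(K_\alpha(D))$, and let $P=(P^\ast+P_0)/2\in\mathcal P$, with $P_0$ from (F1). Whiten with respect to $P$. Every loss is now 1-Lipschitz in the Euclidean norm. Since $P^{-1}\preceq2P_0^{-1}$, the Euclidean diameter of $\Theta$ is at most $R'=\sqrt{2p}\,R$. Since $P^{-1}\preceq2(P^\ast)^{-1}$, Jensen's inequality gives $w(K_\alpha(D))\le\sqrt2\,\Gamma$.

*The algorithm.* Let $\sigma=6\sqrt{J\ln(1/\delta)}/\epsilon$ and $\lambda_t=2^{t-J}/R'$. Fix $y_0\in\Theta$. On input $D'$, for $t=1,\dots,2J$, compute
$$u_t=\arg\min_{u\in\Theta}\ \mathcal L_{D'}(u)+\frac{\lambda_t}2\|u-y_{t-1}\|_2^2,\qquad y_t=u_t+\frac\sigma{\lambda_t}g_t,$$
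where the $g_t$ are independent standard Gaussians. Output the Euclidean projection of $y_{2J}$ onto $\Theta$.

*Privacy.* Given $y_{t-1}$, strong convexity bounds the sensitivity of $u_t$ by $2/\lambda_t$. So (F5) applies with $\varrho=4J/\sigma^2=\epsilon^2/(9\ln(1/\delta))$, and gives $(\epsilon,\delta)$-DP.

*Utility.* Let $D'$ be around $D$, with size $n$ and minimizer $\theta^\ast$. Put $a=\alpha/2$, $\Delta=K_a(D')-K_a(D')$, and $W_t=a+\mathcal E_{D'}(u_t)$. By Lemma 1, $w(\Delta)\le4\sqrt2\,\Gamma$ and $u_t-\theta^\ast\in(W_t/a)\Delta$.

Comparing the objective of round $t+1$ at $u_{t+1}$ and at $u_t$ gives
$$W_{t+1}-W_t\le\lambda_{t+1}\langle y_t-u_t,\,u_{t+1}-u_t\rangle=2\sigma\langle g_t,u_{t+1}-u_t\rangle\le\eta_t(W_t+W_{t+1}), \tag{12}$$
where $\eta_t=(2\sigma/a)\max_{v\in\Delta}\langle g_t,v\rangle\ge0$.

We have $\mathbb E\sum_t\eta_t\le4J\sigma w(\Delta)/a$, which is at most $1/24$ when the constant in the theorem is large enough. So $\sum_t\eta_t\le1/4$ with probability at least $5/6$. In that case (12) gives
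$$W_{2J}\le W_1\prod_t\frac{1+\eta_t}{1-\eta_t}\le\tfrac43e^{1/4}\,W_1\le2W_1 .$$
Comparing $u_1$ with $\theta^\ast$ gives $W_1\le a+2^{-J}R'$. Hence $\mathcal E_{D'}(u_{2J})\le a+2^{1-J}R'$.

With probability at least $5/6$, we also have $\|g_{2J}\|_2\le6\sqrt p$. The output is then within distance $6\sigma\sqrt p\,R'2^{-J}$ of $u_{2J}$. Since $\mathcal L_{D'}$ is $n$-Lipschitz, with probability at least $2/3$ the excess loss of the output is at most
$$\frac\alpha2+(2+6n\sigma\sqrt p)\,R'2^{-J}.$$
This is at most $\alpha$ under the hypothesis of the theorem. □

*Proof of Corollary 1.* Let $\mu=\max_jj^2/\lambda_j$ and $b=\sqrt{2\alpha\mu}$. The set $K_\alpha$ lies in an ellipsoid centered at $\theta^\ast$ with semi-axes $b/j$, for $j=1,\dots,p$.

Fix $r>0$ and project onto the first $m=\min\{p,\lfloor4b/r\rfloor\}$ axes. This moves each point of the ellipsoid by less than $r/4$, so an $r$-separated set remains $(r/2)$-separated. Every semi-axis of the projected ellipsoid is at least $r/4$. Balls of radius $r/4$ around the projected points are therefore disjoint and lie in twice that ellipsoid. Comparing volumes gives
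$$M(K_\alpha,r)\le\frac{(8b/r)^m}{m!}\le e^{8b/r}.$$
Thus $H(K_\alpha)\le8\sqrt{2\alpha\mu}$. Condition (2) then holds whenever $\alpha\ge512\,\Phi^2\mu/\epsilon^2$ and $\alpha\ge2\Phi R\,2^{-J}/\epsilon$. □
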